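# A Short Proof of the Dichotomies for Counting over Incomplete Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló and Monet classified the data complexity of counting the valuations, and the completions, of an incomplete database that satisfy a self-join-free Boolean conjunctive query without constants. They obtained eight dichotomies between FP and #P-hardness, covering naive and Codd tables with uniform or non-uniform finite domains. We give a short proof of all eight. Every lower bound comes from counting perfect matchings in bipartite graphs. Every tractable case follows from a product formula or from one dynamic program, which records how many constants lie in each combination of unary relations.

## 1 Introduction

**Context.** An incomplete database contains nulls, each standing for an unknown element of a given finite domain. A *valuation* chooses these elements, and the resulting set of facts is a *completion*. To measure the support of a Boolean query $q$, one can count either the valuations or the completions on which it holds. The two numbers can differ, because several valuations may give the same set of facts.

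**Problems studied.** These counting problems are written $\#\mathsf{Val}(q)$ and $\#\mathsf{Comp}(q)$. The subscript $Cd$ restricts the input to *Codd tables*, in which no null occurs twice; unrestricted tables are called *naive*. The superscript $u$ restricts it to *uniform* tables, whose nulls have a common domain. We reprove the main result of Arenas, Barceló and Monet [2], whose conference version [1] settled seven of the eight cases. A *pattern* of a query is, roughly, what remains after deleting some atoms and variable occurrences.

**Theorem 1.1** ([2]). *Fix a self-join-free Boolean conjunctive query $q$ without constants, and an entry of Table 1. If $q$ has a pattern listed in that entry, then the corresponding problem is #P-hard under polynomial-time Turing reductions. Otherwise it is in FP. The problems for valuations, and those for completions of Codd tables, belong to #P.*

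| | Valuations, non-uniform | Valuations, uniform | Completions, non-uniform | Completions, uniform |
|---|---|---|---|---|
| **Naive** | $R(x,x)$; $R(x)\land S(x)$ | $R(x,x)$; $R(x)\land S(x,y)\land T(y)$; $R(x,y)\land S(x,y)$ | $R(x)$ | $R(x,x)$; $R(x,y)$ |
| **Codd** | $R(x)\land S(x)$ | $R(x)\land S(x,y)\land T(y)$; $R(x,y)\land S(x,y)$ | $R(x)$ | $R(x,x)$; $R(x,y)$ |

*Table 1. The hard patterns.*

**Our proof of hardness.** The proof in [2] imports hardness results for 3-colorings, database repairs, independent sets, bipartite independent sets, matchings in 2-3-regular bipartite graphs, and the Tutte polynomial of bicircular matroids. We import only Valiant's theorem on perfect matchings, and derive everything from it by four short counting arguments. The reductions apply to $q$ itself, so no reduction between patterns is needed.

**Our proof of tractability.** For uniform tables, [2] has three separate algorithms:

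- nested sums over partitions, for valuations of naive tables;
- a dynamic program for valuations of Codd tables, presented for one two-atom query with the general proof omitted;
- a system of integer constraints that recognizes completions.

Lemma 3.6 replaces all three. It computes a probability distribution on polynomially many *profiles*. The probabilities give the number of valuations, and the support of the distribution gives the number of completions.

**Organization of the article.** Section 2 fixes notation. Sections 3 and 4 treat valuations and completions, and Section 5 proves membership in #P. Together they establish Theorem 1.1. Section 6 identifies the ideas taken from earlier work, and Section 7 concludes.

## 2 Preliminaries

**Relational databases and conjunctive queries.** Write $[n]=\{1,\dots,n\}$, and let $0^0=1$. A database is a finite set of *ground* facts, that is, facts whose entries are constants. Throughout, $q$ is a fixed, existentially closed conjunction of one or more atoms. The atoms have positive arities and distinct relation symbols, and contain no constants. We refer to an atom by its relation symbol.

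A variable is *repeated* if it occurs at least twice in some atom, and *shared* if it occurs in at least two atoms. A ground $R$-fact *matches* if it has equal entries wherever the atom $R$ has equal variables.

**Incomplete databases.** An incomplete database, or *table*, is a finite set $D$ of facts over the relations of $q$ whose entries are constants or nulls. Each null $\bot$ has an explicitly listed finite domain $\mathsf{dom}(\bot)$, written $\mathsf{dom}$ in the uniform case. A valuation $\nu$ maps each null into its domain, and substitution gives the completion $\nu(D)$, with duplicate facts merged. We assume that domains are nonempty, since a null with an empty domain makes both counts zero.

**Counting problems on incomplete databases.** The problem $\#\mathsf{Val}(q)$ asks for the number of $\nu$ with $\nu(D)\models q$. The problem $\#\mathsf{Comp}(q)$ asks for the number of distinct databases $\nu(D)$ that satisfy $q$. There are $\prod_\bot|\mathsf{dom}(\bot)|$ valuations in all. Hence $\#\mathsf{Val}(q)$ is equivalent to counting falsifying valuations, and to computing $\Pr[\nu(D)\models q]$ for a uniformly random $\nu$.

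**Counting complexity classes.** FP is the class of polynomial-time computable functions. The class #P consists of the functions that count the accepting runs of a nondeterministic polynomial-time machine. Hardness refers to polynomial-time Turing reductions.

**Theorem 2.1** (Valiant [7]). *Computing the number $\mathrm{pm}(G)$ of perfect matchings of a bipartite graph $G$ is #P-hard.*

Below, $G=(V,E)$ is always bipartite, with $n\ge2$ vertices on each side and $m\ge n$ edges. The other instances are trivial. Apart from Theorem 2.1, we use only the standard polynomial-time algorithms for bipartite matching and for rational linear systems, including interpolation.

## 3 Dichotomies for counting valuations

A query is a *pattern* of $q$ if it results from $q$ by deleting atoms and variable occurrences, up to injective renaming of variables and relations and reordering within atoms. The patterns of Table 1 express simple conditions.

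**Lemma 3.1.** *The query $q$ always has the pattern $R(x)$. It has*

1. *the pattern $R(x,x)$ iff some variable is repeated;*
2. *the pattern $R(x)\land S(x)$ iff some variable is shared;*
3. *one of $R(x,y)\land S(x,y)$ and $R(x)\land S(x,y)\land T(y)$ iff some atom contains two distinct shared variables;*
4. *one of $R(x,x)$ and $R(x,y)$ iff some atom is not unary.*

*Proof.* The conditions are necessary because the operations neither create occurrences nor merge variables. Conversely, delete everything except the occurrences that witness the condition. For (3), let $S$ contain the shared variables $x\neq y$. Either another atom contains both, which gives the first pattern, or one atom contains $x$ without $y$ and another contains $y$ without $x$, which gives the second. ∎

The reductions of this section share a padding convention. We declare one or two variables of $q$, and some atoms, to be *active*, and take a fresh constant $*$. Facts over an active atom have $*$ at every position of an inactive variable. Each inactive relation contains all ground facts over the constants in use, including $*$ and the elements of the domains. There are polynomially many such facts.

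If the active atom $R$ contains one active variable, then $R[a]$ denotes the fact with $a$ at all positions of that variable and $*$ elsewhere. If it contains two active variables $x,y$, we likewise write $R[a,b]$. Then:

> A completion satisfies $q$ iff the active variables can be given values for which the corresponding bracketed facts of all active atoms are present.

Indeed, a satisfying assignment for $q$ supplies such values, and such values extend to a satisfying assignment by sending all other variables to $*$.

A question mark in a bracket means that each position concerned receives its own fresh null. Suppose there are $r$ such positions and their nulls have a common domain of size $d$. For each $c$ in that domain, exactly one of the $d^r$ valuations of these nulls gives them all the value $c$. We then say that the fact *hits* $c$. Under the other $d^r-d$ valuations, the fact does not match.

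### 3.1 The non-uniform case

The first lower bound already holds for uniform tables.

**Proposition 3.2.** *If $q$ has a repeated variable, then $\#\mathsf{Val}^u(q)$ is #P-hard.*

*Proof.* Let $x$ be repeated in $R$, and make $x$ and $R$ active. Take a null $\bot_v$ with domain $[n]$ for each vertex $v$ of $G$. For all distinct nonadjacent vertices $u,v$, add an $R$-fact with $\bot_u$ at the first position of $x$ and $\bot_v$ at the other positions of $x$.

A valuation falsifies $q$ iff distinct vertices with the same value are always adjacent. Equivalently, each value is used once on each side, on the two ends of an edge. So there are $n!\,\mathrm{pm}(G)$ falsifying valuations. ∎

**Proposition 3.3.** *If $q$ has a shared variable, then $\#\mathsf{Val}_{Cd}(q)$ is #P-hard.*

*Proof.* Let $x$ occur $r\ge1$ times in $R$ and $s\ge1$ times in another atom $S$. Make $x$, $R$ and $S$ active. For $d\ge n$, use the *cells* of the grid $[d]^2$ as constants, and view $E$ as a subset of $[n]^2$. Build a Codd table with:

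- for each $i\in[n]$, a *row fact* $R[?]$ whose nulls have domain $\{i\}\times[d]$;
- for each $j\in[n]$, a *column fact* $S[?]$ whose nulls have domain $[d]\times\{j\}$;
- the ground fact $S[c]$ for each cell $c\notin E$.

A valuation falsifies $q$ iff the set $F$ of cells hit by row facts is contained in $E$ and no column fact hits a cell of $F$. Let $F_j$ be the part of $F$ in column $j$. The number of falsifying valuations is therefore

$$P(d)=\sum_{F}\,(d^r-d)^{\,n-|F|}\prod_{j=1}^n\bigl(d^s-|F_j|\bigr),$$

where $F$ ranges over the subsets of $E$ with at most one cell in each row.

This is a polynomial in $d$ of degree at most $(r+s)n$. We interpolate it from oracle calls for $d=n,\dots,n+(r+s)n$ and evaluate it at $0$. There a term is nonzero exactly when $|F|=n$ and $F$ meets each of the first $n$ columns, that is, when $F$ is a perfect matching. Hence $P(0)=(-1)^n\,\mathrm{pm}(G)$. ∎

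**Theorem 3.4 (dichotomy).** *The problem $\#\mathsf{Val}_{Cd}(q)$ is #P-hard if some variable is shared, and is in FP otherwise. The problem $\#\mathsf{Val}(q)$ is #P-hard if some variable is shared or repeated, and is in FP otherwise.*

*Proof.* Propositions 3.2 and 3.3 give hardness. For $f\in D$, let $p_f$ be the probability that $\nu(f)$ matches. Arities are fixed, so $p_f$ can be computed by trying all valuations of the nulls of $f$.

If no variable is shared, then $q$ holds iff every relation contains a matching fact. Thus

$$\Pr[\nu(D)\models q]=\prod_{R}\Bigl(1-\prod_{R\text{-facts } f\in D}(1-p_f)\Bigr).$$

For a Codd table, this holds because the facts are valued independently. For a naive table and a query without repeated variables, it holds because every $p_f$ is $1$. ∎

### 3.2 The uniform case

**Proposition 3.5.** *If some atom of $q$ contains two distinct shared variables, then $\#\mathsf{Val}^u_{Cd}(q)$ is #P-hard.*

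*Proof.* Let $S$ contain the shared variables $x\ne y$, and make both variables active.

*Case 1: another atom $R$ contains both $x$ and $y$.* Make $R$ and $S$ active. We use the table of Proposition 3.3, but write a cell as a value of the pair $(x,y)$. The common domain is $[d]$. The row and column facts are $R[i,?]$ and $S[?,j]$ for $i,j\in[n]$. The ground facts are $S[i,j]$ for $(i,j)\in[d]^2\setminus E$. The number of falsifying valuations is the same polynomial $P(d)$, where $r$ now counts the occurrences of $y$ in $R$ and $s$ those of $x$ in $S$.

*Case 2: otherwise.* Some atom $R$ contains $x$ but not $y$, and some atom $T$ contains $y$, say $t$ times, but not $x$. Make $R$, $S$ and $T$ active, and take the domain $V\cup E$, of size $d$. Build a Codd table with $n$ facts $R[?]$, with $k$ facts $T[?]$, and with the ground facts $S[e,v]$ for each edge $e$ and each endpoint $v$ of $e$.

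Call a vertex *covered* if it lies on an edge hit by an $R$-fact. The query fails iff no $T$-fact hits a covered vertex. Let $Z_j$ be the number of valuations of the nulls in $R$ that cover exactly $j$ vertices. Then the number of falsifying valuations is

$$\sum_{j=0}^{2n}Z_j\,(d^t-j)^k .$$

Oracle calls for $k=0,\dots,2n$ give a Vandermonde system with the distinct nodes $d^t-j$, from which we obtain $Z_{2n}$. The $n$ facts over $R$ cover all $2n$ vertices exactly when they hit the edges of a perfect matching, in some order. So $Z_{2n}=n!\,\mathrm{pm}(G)$. ∎

We turn to the algorithm. Fix a finite set $\Sigma$ of unary relation symbols, including a symbol $U$ that will mark the domain. Consider a database $I$ over $\Sigma$ whose constants lie in a finite set $C$. The *type* of $c\in C$ is $\{R\in\Sigma: R(c)\in I\}$. The *profile* of $I$ is the vector $h$ that gives, for each $t\subseteq\Sigma$, the number $h(t)$ of elements of $C$ of type $t$.

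The profile determines whether $I$ satisfies a conjunctive query over $\Sigma$. The query holds iff, for each variable, some type $t$ with $h(t)>0$ contains all the symbols applied to that variable.

A *random table* consists of $C$, a domain $\mathsf{dom}\subseteq C$, and a list of facts $R(a)$ with rational probabilities. Here $R\in\Sigma\setminus\{U\}$, the entry $a$ is a null or an element of $C$, and repetitions are allowed. It generates a database as follows. Each listed fact is kept with its probability, and each null receives a uniformly random value in $\mathsf{dom}$, all independently. Then the facts $U(c)$ for $c\in\mathsf{dom}$ are added.

**Lemma 3.6.** *For fixed $\Sigma$, the distribution of the profile generated by a random table can be computed in polynomial time.*

*Proof.* For a constant or null $a$, let $\tau(a)$ be the set of symbols $R$ such that a listed fact $R(a)$ is kept, together with $U$ if $a\in\mathsf{dom}$. The sets $\tau(a)$ are independent. Their distributions are easy to compute: each $R\neq U$ belongs to $\tau(a)$ independently with probability $1-\prod(1-p)$, where $p$ ranges over the probabilities listed for $R(a)$.

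Generate the database one element at a time, first the constants of $C$ and then the nulls. Keep track only of the profile $h$ of the constants processed so far, starting from $h=0$. Write $\mathbf e_t$ for the unit vector of type $t$.

- A constant $c$ enters with type $s$ with probability $\Pr[\tau(c)=s]$. The profile becomes $h+\mathbf e_s$.
- A null $\bot$ adds $\tau(\bot)$ to the type of a uniformly random element of $\mathsf{dom}$. For each $s$ and each $t\ni U$, it adds $s$ to an element of type $t$ with probability $\Pr[\tau(\bot)=s]\cdot h(t)/|\mathsf{dom}|$. The profile becomes $h-\mathbf e_t+\mathbf e_{t\cup s}$.

These probabilities depend on the past only through $h$, so we can propagate the distribution of $h$ step by step. There are at most $(|C|+1)^{2^{|\Sigma|}}$ states. The numbers have polynomial length, since a common denominator is the product of the input denominators and one factor $|\mathsf{dom}|$ per null. ∎

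**Theorem 3.7 (dichotomy).** *The problem $\#\mathsf{Val}^u_{Cd}(q)$ is #P-hard if some atom contains two distinct shared variables, and is in FP otherwise. The problem $\#\mathsf{Val}^u(q)$ is #P-hard if there is such an atom or a repeated variable, and is in FP otherwise.*

*Proof.* Propositions 3.2 and 3.5 give hardness. Suppose that each atom has at most one shared variable. Define its *key* to be that variable if it exists, and any one of its variables otherwise. Let $q'$ result from $q$ by replacing each atom with a unary atom on its key.

For $f\in D$, let $R_f$ be its relation symbol. Let $a_f$ be an entry of $f$ at a position of the key, chosen to be a constant if possible. Variables that are not keys are confined to one atom, so $\nu(D)\models q$ iff $q'$ holds in

$$I_\nu=\{R_f(\nu(a_f)) : f\in D \text{ and } \nu(f)\text{ matches}\},$$

where $\nu$ fixes constants. Form the random table that lists $R_f(a_f)$ with probability $p_f=\Pr[\nu(f)\text{ matches}]$ for each $f\in D$. Its set $C$ consists of $\mathsf{dom}$ and the constants of $D$. We claim that, in both tractable cases, it generates the same distribution as $I_\nu$.

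If no variable is repeated, every fact matches and the claim is immediate.

If $D$ is a Codd table, its facts are valued independently. It therefore suffices to check that the event "$\nu(f)$ matches" is independent of $\nu(a_f)$. This is trivial when $a_f$ is a constant. Otherwise all positions of the key, say $r$ of them, hold distinct nulls. Given any value of $a_f$, the other $r-1$ nulls agree with it with probability $|\mathsf{dom}|^{1-r}$. The remaining equalities needed for a match involve none of these $r$ nulls. This proves the claim.

Now apply Lemma 3.6 and add up the probabilities of the profiles that satisfy $q'$. ∎

## 4 Dichotomies for counting completions

Both lower bounds of this section come from one graph problem. Call a set of edges *assignable* if its edges can be mapped injectively to vertices, each edge to one of its own endpoints.

**Lemma 4.1.** *Counting the assignable edge sets of a simple bipartite graph is #P-hard.*

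*Proof.* For odd $k,\ell\ge3$, replace each edge of $G$ by two paths between its endpoints, of lengths $k$ and $\ell$, with fresh interior vertices. The resulting graph $H$ is simple and bipartite. Given $F\subseteq E(H)$, call one of these paths *full* if all its edges are in $F$.

We claim that $F$ is assignable iff the full paths can be mapped injectively to vertices of $G$, each path to one of its ends. A full path has more edges than interior vertices, so any assignment sends one of its edges to an end of the path. This proves necessity. Conversely, on a full path, send every edge to its endpoint on the side of the chosen end. On any other path, fix a missing edge and send every edge of $F$ to its endpoint on the side of the missing edge, which uses only interior vertices. The resulting map is injective.

Assignability thus depends only on the vector $w\in\{0,1,2\}^E$ that counts the full paths over each edge of $G$. Call $w$ *feasible* if the multigraph with $w(e)$ copies of each edge $e$ is assignable. Put $\alpha=2^k-1$ and $\beta=2^\ell-1$. Over one edge of $G$, there are $\alpha\beta$ ways to have no full path, $\alpha+\beta$ ways to have one, and one way to have two. So the number of assignable sets of $H$ is

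$$Q(\alpha,\beta)=\sum_{w\text{ feasible}}(\alpha\beta)^{|w^{-1}(0)|}\,(\alpha+\beta)^{|w^{-1}(1)|}.$$

The polynomial $Q$ depends only on $G$ and has degree at most $m$ in each variable. We interpolate it from oracle calls for $k,\ell\in\{3,5,\dots,2m+3\}$.

Now substitute $\beta=-\alpha$. Only vectors in $\{0,2\}^E$ survive. A doubled edge uses up both of its endpoints, so such a vector is feasible iff its support is a matching. Hence

$$Q(\alpha,-\alpha)=\sum_{M\text{ matching of }G}(-\alpha^2)^{\,m-|M|},$$

and the coefficient of $\alpha^{2(m-n)}$ is $(-1)^{m-n}\,\mathrm{pm}(G)$. ∎

Padding is easier for completions than for valuations. Suppose that $q$ has an atom $R$ of arity at least $k$, and consider a table with a single relation of arity $k$. Extend its tuples to $R$-facts using a fresh constant $*$, and add the tuple $(*,\dots,*)$ to every relation of $q$. This preserves the number of completions, the Codd property and uniformity, and it makes every completion satisfy $q$. To prove hardness for $q$, it therefore suffices to prove hardness of counting *all* completions of a $k$-ary table.

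### 4.1 The non-uniform case

**Theorem 4.2 (dichotomy).** *Both $\#\mathsf{Comp}_{Cd}(q)$ and $\#\mathsf{Comp}(q)$ are #P-hard, with no further condition on $q$.*

*Proof.* Let $H$ be a simple bipartite graph whose sides $X,Y$ partition $[d]$. View $E(H)\subseteq X\times Y$ as a set of cells of $[d]^2$. Build a unary Codd table with:

- for each $u\in X$, a row fact $R(\bot_u)$ with $\mathsf{dom}(\bot_u)=\{u\}\times[d]$;
- for each $v\in Y$, a column fact $R(\bot_v)$ with $\mathsf{dom}(\bot_v)=[d]\times\{v\}$;
- the ground fact $R(c)$ for each cell $c\notin E(H)$.

A completion is determined by the set of edges it contains. The null of each vertex selects either an incident edge or a cell that is already present. The second option is always available, through the diagonal cell. The edge sets that arise are therefore exactly the assignable ones. Lemma 4.1 and padding finish the proof. ∎

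### 4.2 The uniform case

**Proposition 4.3.** *If $q$ has an atom that is not unary, then $\#\mathsf{Comp}^u_{Cd}(q)$ is #P-hard.*

*Proof.* Write each cell of the preceding table as a pair. The common domain is $[d]$. The facts are $R(u,\bot_u)$ for $u\in X$, $R(\bot_v,v)$ for $v\in Y$, and $R(i,j)$ for $(i,j)\in[d]^2\setminus E(H)$. This uniform binary Codd table has the same number of completions as before, and padding applies. ∎

**Theorem 4.4 (dichotomy).** *The problems $\#\mathsf{Comp}^u(q)$ and $\#\mathsf{Comp}^u_{Cd}(q)$ are in FP if all atoms of $q$ are unary, and are #P-hard otherwise.*

*Proof.* Proposition 4.3 gives hardness. Let $D$ be a uniform naive table with unary relations, and let $C$ consist of $\mathsf{dom}$ and the constants of $D$. Take a new symbol $R_0$ for each relation $R$, and record the domain and the ground facts of $D$ in

$$J=\{U(c):c\in\mathsf{dom}\}\cup\{R_0(c):R(c)\text{ is a ground fact of }D\}.$$

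Let $\Sigma_0$ consist of $U$ and the symbols $R_0$, and let $\Sigma$ consist of $\Sigma_0$ and the relations of $q$. Lemma 3.6, with all probabilities equal to $1$, gives the distribution of the profile of $\nu(D)\cup J$. Let $\mathcal H$ be the set of profiles that have positive probability and satisfy $q$.

Call a database over $\Sigma$ and $C$ a *candidate* if its $\Sigma_0$-part is $J$. Suppose that a candidate $I$ has the same profile as some $\nu(D)\cup J$. Pairing off constants of equal type gives a permutation $\pi$ of $C$ that maps $\nu(D)\cup J$ to $I$. As $\pi$ preserves $J$, it preserves $\mathsf{dom}$ and the set of ground facts of $D$. The other facts of $D$ are unary, so they contain no constants. Therefore $\pi\circ\nu$ is a valuation, and $I=(\pi\circ\nu)(D)\cup J$.

It follows that adding $J$ is a bijection from the completions that satisfy $q$ to the candidates with profile in $\mathcal H$. For $s\subseteq\Sigma_0$, let $n_s$ be the number of elements of $C$ with type $s$ in $J$. A candidate with profile $h\in\mathcal H$ is specified by distributing these $n_s$ elements, for each $s$, among the types $t$ with $t\cap\Sigma_0=s$, so that $t$ receives $h(t)$ of them. Multiplying the multinomial coefficients gives

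$$\#\mathsf{Comp}^u(q)(D)=\sum_{h\in\mathcal H}\frac{\prod_{s\subseteq\Sigma_0}n_s!}{\prod_{t\subseteq\Sigma}h(t)!},$$

which is computable in polynomial time. ∎

## 5 Membership in #P

The following argument is that of [2, Section 6.1]. We include it to make the proof self-contained.

**Proposition 5.1.** *The problems $\#\mathsf{Val}(q)$ and $\#\mathsf{Comp}_{Cd}(q)$, and hence their restrictions, are in #P.*

*Proof.* For $\#\mathsf{Val}(q)$, guess a valuation and evaluate $q$.

For a fact $f$ of a Codd table $D$, let $\Gamma(f)$ be the set of its ground instances, which has polynomial size. Guess a set $I\subseteq\bigcup_f\Gamma(f)$, using one bit per element. The facts of $D$ are valued independently, so $I$ is a completion iff one can choose an element of each $\Gamma(f)\cap I$ so that all of $I$ is chosen. This is equivalent to two conditions:

1. every $\Gamma(f)$ meets $I$;
2. there is an injection $\mu:I\to D$ with $g\in\Gamma(\mu(g))$ for all $g\in I$.

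Condition (2) is a bipartite matching problem. Accept iff both conditions hold and $I\models q$. Each satisfying completion then gives exactly one accepting run. ∎

By Lemma 3.1, Theorems 3.4, 3.7, 4.2 and 4.4 are the four columns of Table 1. With Proposition 5.1, this proves Theorem 1.1.

## 6 Related work

**Counting over incomplete databases.** Theorem 1.1 is due to Arenas, Barceló and Monet [1, 2], and theirs is the only earlier proof we know. Several of our tables come from their work. They use row and column facts for $R(x,y)\land S(x,y)$, within a larger construction based on 2-3-regular graphs. The table of Proposition 4.3 is theirs. So is the layout in Case 2 of Proposition 3.5, where they reduce from bipartite independent sets following a suggestion of Amarilli. The new steps here are the evaluation of $P$ at zero, the proof of Lemma 4.1, the reuse of each grid in the uniform and non-uniform settings, and the common algorithm.

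Working with $q$ itself also avoids a difficulty in the pattern reduction of [2, Lemma 3.3], as written in the arXiv version. In passing from $R(x)\land S(x)$ to $R(x,y)\land S(x)$, that reduction replaces $R(\bot)$ by the facts $R(\bot,c)$ for all constants $c$ in use, so its output need not be a Codd table. Our reductions for Codd tables never copy a null.

**Bicircular matroids and interpolation.** Assignable sets are the pseudoforests of a graph, that is, the independent sets of its bicircular matroid. The statement of Lemma 4.1 is therefore known. Giménez and Noy [4] proved it for general graphs by way of counting bases, and [2] adapted their argument to bipartite graphs. Our proof uses the familiar operations of subdividing and multiplying edges [4, 5], but the cancellation at $\beta=-\alpha$ removes the need for bases and for Tutte polynomial identities. Reductions by interpolation go back to Valiant [8]. Proposition 3.2 uses the classical correspondence between matchings of a bipartite graph and colorings of its complement.

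**Lifted inference.** Counting interchangeable objects by their types is a standard device in probabilistic inference. See Milch et al. [6], and Bui, Huynh and de Salvo Braz [3] for objects that carry different unary weights. The algorithms of [2] also replace sets by their sizes. Lemma 3.6 applies this idea one null at a time, which removes the need to count surjections or to characterize the attainable completions.

## 7 Final remarks

The exact-counting classification rests on one hard problem and on one observation about unary tables: the effect of a uniform null on the profile depends on the current database only through its profile. Our scope has been Theorem 1.1. We have not reproved the further results of [2] on fixed domains, approximation, the class SpanP, or queries with constants and free variables.
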